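\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\high}[1]{#1_{\mathsf{high}}}
\newcommand{\low}[1]{#1_{\mathsf{low}}}
\newcommand{\odds}{\mathsf{odds}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\bf Airdrop Games with Unequal Allocations:\\ Critical Rewards for Two-Valued Technologies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Georganas, Kiayias and Penna showed that an airdrop succeeds under logit dynamics once its size passes a critical value, assuming a threshold technology, equal costs and an equal split of the tokens. We remove these three assumptions for games with binary contributions and a monotone technology that either succeeds or fails. The dynamics is then, in general, not reversible.

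For vanishing noise we determine exactly who must be paid, and how much, for the success probability to tend to one. This requires a structural condition, which holds for stake-weighted and matroid technologies whenever no player costs more than a third of the cheapest successful team. For every other technology, the characterization holds for success at a prescribed, sufficiently fast, exponential rate.

For finite noise we give a formula for the odds of success whose error bound does not depend on the allocation. For threshold technologies with bounded costs, fixed noise and a threshold linearly above the participation reached without rewards, the error is exponentially small in the number of players. This yields the cheapest airdrop for given odds of success, up to an exponentially small amount.
\end{abstract}

\section{Introduction}

An airdrop gives potential contributors a share of a new blockchain system before they have done any work for it. The share is valuable only if enough of them do the work, so a successful launch and a complete failure may both be equilibria. \citet{GKP} model this situation as an \emph{airdrop game} and use logit dynamics to select among the equilibria. Their selection result for threshold technologies (Theorem~6 there) concerns the following setting:
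\begin{itemize}
\item The value of the system rises by $\Delta$ as soon as any $\tau$ of the $n$ players contribute.
\item All players have the same cost $\alpha$.
\item A fraction $\rho$ of the tokens is split equally among all players.
\end{itemize}
As the noise vanishes, the success probability tends to one if $\rho>\alpha n\tau/\Delta$, and to zero if $\rho<\alpha n\tau/\Delta$. Their Theorem~7 gives the success probability at every noise level.

Contributors often differ in cost, stake and role, and the designer is free to treat them differently. Two questions follow.
\begin{quote}
\emph{Among all ways of dividing the tokens, which ones make the launch succeed? Which of these is the cheapest?}
\end{quote}
The method of \citet{GKP} does not apply to them. It relies on an exact potential, which is lost in general when shares are unequal.

\begin{example}[Stake-weighted quorum]\label{ex:intro}
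Three validators hold stake $2$ and four hold stake $1$. The system works if the active stake is at least $6$, and being active costs $1$. The cheapest successful team consists of the three large validators. With an equal split, each player's tokens must gain more than $3$ from success, for a total above $21$. Theorem~\ref{th:vanishing} shows that the success probability tends to one exactly when each large validator gains more than $3$ and each small one more than $2$, for a total above $17$. The small validators must be paid although they are not in the cheapest team, and no extra payment to the large ones can replace this.
\end{example}

\subsection{Our Contribution}
Throughout, contributions are binary and the technology is monotone with two values. Costs and allocations are arbitrary. The \emph{reward} $r_i$ is what player $i$'s tokens gain from success, and $\beta$ is the inverse noise.

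\paragraph{Critical rewards (Section~\ref{sec:vanishing}).}
Theorem~\ref{th:vanishing} gives a set of players and a critical reward for each of them. As $\beta\to\infty$, the failure probability is $o(e^{-\beta\psi})$ if and only if all these players get more than their critical rewards. This holds for every technology and every $\psi\ge\psi_0$, where $\psi_0$ is at most the cost of one player. We have $\psi_0=0$ for stake-weighted and matroid technologies in which no player is too expensive, and for all quorum systems with uniform costs (Proposition~\ref{pr:classes}). In these cases we obtain the exact critical size of the airdrop over all allocations.

\paragraph{The odds of success at finite noise (Section~\ref{sec:finite}).}
Theorem~\ref{th:finite} shows that the odds of success are
\[
\Bigl(C\sum_i\omega_i\,e^{-\beta r_i}\Bigr)^{-1}\pm\varepsilon .
\]
Here $C$ is the odds of failure without an airdrop, and $\omega_i$ is the probability that $i$ is the first player who gets the chance to complete the launch. None of $C$, $\omega$, $\varepsilon$ depends on the allocation. When $\varepsilon$ is small, paying a common amount plus $\beta^{-1}\ln\omega_i$ is nearly optimal.

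\paragraph{Threshold technologies (Section~\ref{sec:threshold}).}
We bound $\varepsilon$ explicitly when $\tau-1\ge\ell^*+3\sqrt{\ell^*}$, where $\ell^*$ is the mean participation without rewards (Theorem~\ref{th:threshold}). For large populations with bounded costs, fixed noise and a threshold linearly far from both $\ell^*$ and $n$, the error is exponentially small and we find $\omega$ asymptotically (Theorem~\ref{th:large}).

\subsection{Related Work}

\paragraph{Airdrops.}
The model is that of \citet{GKP}, except that the shares may differ. For equal shares our finite-noise formula is exact and reduces to their Theorem~7. Participation games \citep{CKM,Zhang} also concern threshold systems, but with monetary rewards and Nash equilibrium as the solution concept.

\paragraph{Related Games and Models.}
The closest earlier work is by \citet{MW}. They characterize long-run play, for vanishing noise, in $\tau$-out-of-$n$ games with heterogeneous players and quantal responses. They also identify the ``bad apple'' effect: an outsider who cares little about success replaces a member of the team and then quits. The same effect drives Example~\ref{ex:intro}. We claim no novelty for the vanishing-noise criterion in the plain threshold case, which falls within their setting. Our results go beyond that setting by treating general monotone technologies and finite noise. Unequal rewards have also been studied under other solution concepts, for example by \citet{Winter} for unique implementation and by \citet{Zuo} through a weighted potential.

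\paragraph{Logit Dynamics.}
Logit dynamics is due to \citet{Blume}. In any given game, the stochastically stable states solve a minimum spanning tree problem \citep{Young,AN}. Theorem~\ref{th:vanishing} describes the successful allocations all at once. Its proof compares entry and exit barriers, in the spirit of \citet{Ellison}, and uses a notion of depth similar to that of \citet{Hajek}. The proof of Theorem~\ref{th:finite} uses the Poisson equation, a standard tool for perturbed Markov chains \citep{Schweitzer,CM}. We apply it only on the successful profiles, and charge its error to the rate at which the system fails. This is why the bound holds for all allocations, including those far from an equal split.

\section{Modeling Unequal Airdrops}\label{sec:model}

\subsection{Parameters and Underlying Game}

\paragraph{Contributors and technology.}
A profile is the set $S\subseteq[n]$ of contributing players. Player $i$ has cost $c_i>0$, and $c(S):=\sum_{i\in S}c_i$. We write $S+i$ and $S-i$ for $S\cup\{i\}$ and $S\setminus\{i\}$. The \emph{winning} sets form a family $\cW$ that is closed under supersets, contains $[n]$ and does not contain $\emptyset$. The other sets are \emph{losing} and form $\cL$. The system value $V(S)$ is $\high V$ on $\cW$ and $\low V$ on $\cL$, with $\Delta:=\high V-\low V>0$. We call this a \emph{two-valued technology}. Let
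\[
\partial_i:=\{S\in\cL:\ S+i\in\cW\}.
\]
Player $i$ is \emph{pivotal} at $S$ if $S-i\in\partial_i$. We assume that every $\partial_i$ is nonempty, since a player who is never pivotal has no effect on the others or on the value.

\paragraph{Allocation and utilities.}
Player $i$ receives a fraction $\rho_i\ge0$ of the tokens and has utility $u_i(S)=\rho_iV(S)-c_i\one\{i\in S\}$. Her reward is $r_i:=\rho_i\Delta$. Our results hold for all $r\ge0$. The designer can afford $r$ when $\sum_ir_i\le\Delta$.

\paragraph{Logit dynamics.}
Each player revises at the times of an independent Poisson clock of rate one. She picks an action with probability proportional to $e^{\beta u_i}$, where $\beta>0$. This chain has the same stationary distribution $\pi$ as the one in which a uniformly random player revises at each step. A revising player contributes with probability
\[
p_i:=\frac1{1+e^{\beta c_i}}\quad\text{if she is not pivotal},\qquad
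s_i:=\frac1{1+e^{\beta(c_i-r_i)}}\quad\text{if she is pivotal}.
\]
For $r=0$ the players move independently. We call this the \emph{free dynamics}. Its stationary distribution is the product measure $\mu(S)\propto e^{-\beta c(S)}$.

\subsection{Objectives and Metrics}
Let $\high p:=\pi(\cW)$, $\low p:=\pi(\cL)$ and $\odds(r):=\high p/\low p$. The designer wants to reach a required success probability with the smallest total airdrop $\sum_i\rho_i$.

\subsection{Special Cases}
In a \emph{threshold} technology, $S$ wins if $|S|\ge\tau$. In a \emph{stake-weighted} technology, $S$ wins if $\sum_{i\in S}w_i\ge\tau$, for given stakes $w_i>0$. In a \emph{matroid} technology, the winning sets are the spanning sets of a matroid. This includes thresholds, separate quotas for disjoint roles, and connectivity of a network whose links are the players. In a \emph{quorum system}, any two winning sets intersect.

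\section{Unequal airdrops: Main characteristics}

All proofs are in Appendix~\ref{app}.

\subsection{Stochastic stability ($\beta\to\infty$ regime)}\label{sec:vanishing}

A \emph{winning path} is a sequence of winning sets in which consecutive sets differ in one player. Its \emph{height} is the largest cost of a set on it.

\begin{definition}\label{def:barriers}
Fix a cheapest winning set $B$ and let $M:=c(B)$. The \emph{entry barrier} $E$ is the least cost of a set in $\bigcup_i\partial_i$. Let $\hat c$ be the least $c_i$ such that $\partial_i$ contains a set of cost $E$. The \emph{depth} $D$ is the least number such that every $S\in\cW$ is joined to $B$ by a winning path of height at most $c(S)+D$. Finally,
\[
\psi_0:=\max\{0,\ D+\hat c-M\}.
\]
\end{definition}

From any $S\in\cW$ we can first add $B\setminus S$ and then remove $S\setminus B$. Hence $0\le D\le M$, and $\psi_0\le\hat c$ for every technology.

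\begin{theorem}[critical rewards]\label{th:vanishing}
For any two-valued technology, any costs and any $\psi\ge\psi_0$, let $H:=M+E+\psi$. Let $\partial_i^H$ consist of the sets $S\in\partial_i$ such that $S+i$ is joined to $B$ by a winning path of height at most $H$. Define
\begin{align}\label{eq:critical}
I:=\{i:\ \partial_i^H\ne\emptyset\}, && r_i^c:=H-\min_{S\in\partial_i^H}c(S)\quad(i\in I).
\end{align}
For every fixed $r\ge0$, the following holds as $\beta\to\infty$.
\begin{enumerate}
\item $\low p=o(e^{-\beta\psi})$ if and only if $r_i>r_i^c$ for all $i\in I$.
\item Let $\psi=0$ and $D<E$. Suppose that, for some $i$ and $S\in\partial_i$, we have $c(S)+r_i<H$ and $S+i$ is joined to $B$ by a winning path of height less than $H$. Then $\high p\to0$.
\end{enumerate}
In particular, if $\psi_0=0$, the infimum of $\sum_i\rho_i$ over the allocations with $\high p\to1$ is $\rho_c=\frac1\Delta\sum_{i\in I}r_i^c$, computed with $\psi=0$.
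\end{theorem}

The constraints in part~1 are separate for each player, so paying one player more never compensates for paying another too little. Intuitively, a failure lasts for a time of order $e^{\beta E}$, and a success must therefore last longer than $e^{\beta(E+\psi)}$. Over that time the team drifts along winning paths of height up to $H$. Everyone who becomes pivotal on the way must be paid enough to stay.

\begin{proposition}\label{pr:classes}
We have $\psi_0=0$ in each of the following cases:
\begin{enumerate}
\item quorum systems with uniform costs;
\item stake-weighted technologies with $M\ge3\max_ic_i$;
\item matroid technologies with $M\ge2\max_{j\in B}c_j$.
\end{enumerate}
\end{proposition}

Example~\ref{ex:intro} falls under the first case, with $M=3$, $E=2$ and $H=5$. The minimum in \eqref{eq:critical} is $2$ for a large validator and $3$ for a small one. For matroids, the critical rewards can be read off a cheapest base.

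\begin{corollary}\label{cor:matroid}
Consider a matroid technology with $M\ge2\max_{j\in B}c_j$. Then $E=M-\max_{j\in B}c_j$. Let $m_i$ be the largest cost of a player $j\in B$ such that $B-j+i$ is a base. As $\beta\to\infty$,
\[
\high p\to1\quad\Longleftrightarrow\quad r_i>E+m_i\ \text{ for every $i$ with } c_i\le E .
\]
If $M>2\max_{j\in B}c_j$ and some player has $c_i<E$ and $r_i<E+m_i$, then $\high p\to0$.
\end{corollary}

The restriction $\psi\ge\psi_0$ cannot be dropped from Theorem~\ref{th:vanishing}.

\begin{example}[one volunteer]
Take two players of cost $\alpha$ and threshold $1$, so that $\psi_0=\alpha$. If $r_1=2\alpha$ and $r_2=0$, the profile $\{1\}$ is entered from $\emptyset$ at rate at least $1/2$ and left at rate at most $2e^{-\beta\alpha}$. Thus $\low p\le4e^{-\beta\alpha}$. The same holds with the players exchanged, while $r=0$ gives $\low p\to1$. For $0\le\psi<\alpha$, the successful allocations are therefore not described by separate constraints.
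\end{example}

\subsection{Non-vanishing noise ($\beta$ finite regime)}\label{sec:finite}

Start the free dynamics from a losing set, and let $\sigma$ be the first time at which a pivotal player revises. Before time $\sigma$, logit dynamics coincides with the free dynamics, whatever the allocation.

\begin{definition}\label{def:shares}
The \emph{launch share} $\omega_i$ is the probability that player $i$ is the one who revises at time $\sigma$, when the initial profile has law $\mu(\cdot\mid\cL)$. For $S\in\cL$ let $g(S):=\EE_S[\sigma]$, and let $g_{\min}$ and $g_{\max}$ be the extreme values of $g$ on $\cL$.
\end{definition}

The \emph{censored dynamics} is the free dynamics on $\cW$ with all moves into $\cL$ suppressed. It is irreducible, and reversible with respect to $\mu_{\cW}:=\mu(\cdot\mid\cW)$. Writing $P_t$ for its transition kernel, set
\begin{align*}
t_*&:=\max_{S,S'\in\cW}\int_0^\infty\|P_t(S,\cdot)-P_t(S',\cdot)\|_{TV}\,dt, &
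K&:=(1+t_*)\frac{g_{\max}}{g_{\min}},\\
C&:=\frac{\mu(\cL)}{\mu(\cW)}, &
\varepsilon&:=K\max_i\frac{e^{\beta c_i}}{C\omega_i}.
\end{align*}
None of these quantities depends on $r$.

\begin{theorem}[odds of success]\label{th:finite}
For any two-valued technology, any costs, any $\beta>0$ and any $r\ge0$, let $\Lambda(r):=C\sum_i\omega_ie^{-\beta r_i}$. Then
\begin{align}\label{eq:relative}
\bigl|\Lambda(r)\,\odds(r)-1\bigr|\le K\sum_ie^{\beta(c_i-r_i)} .
\end{align}
Consequently,
\begin{align}\label{eq:additive}
\Bigl|\odds(r)-\frac1{\Lambda(r)}\Bigr|\le\varepsilon, &&
\Bigl|\high p-\frac1{1+\Lambda(r)}\Bigr|\le\varepsilon .
\end{align}
If all rewards are equal, then $\odds(r)=1/\Lambda(r)$ exactly.
\end{theorem}

The bounds \eqref{eq:additive} are informative when $\varepsilon$ is small, which we establish for threshold technologies in Section~\ref{sec:threshold}. In that case they solve the designer's problem.

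\begin{corollary}[cheapest airdrop]\label{cor:optimal}
Let $\kappa>\varepsilon$. The rewards
\begin{align}\label{eq:optimal}
r_i^*:=\frac1\beta\ln\bigl(nC\omega_i(\kappa+\varepsilon)\bigr)
\end{align}
are positive and satisfy $\odds(r^*)\ge\kappa$. Every $r\ge0$ with $\odds(r)\ge\kappa$ satisfies
\[
\sum_ir_i\ \ge\ \sum_ir_i^*-\frac n\beta\ln\frac{\kappa+\varepsilon}{\kappa-\varepsilon}.
\]
\end{corollary}

\section{Application to threshold technologies}\label{sec:threshold}

In this section $S$ wins if $|S|\ge\tau$, and $c_1\le\dots\le c_n$. Let
\[
\ell^*:=\sum_ip_i,\qquad \nu:=\mu(|S|\ge\tau-1).
\]
We write $x\lesssim y$ if $x\le n^Ay$ for an absolute constant $A$.

\subsection{Stochastic stability}
Here $E=c_1+\dots+c_{\tau-1}$. If $c_\tau\le E$, Corollary~\ref{cor:matroid} says that $\high p\to1$ exactly when every player with $c_i\le E$ gets more than $E+\min\{c_i,c_\tau\}$. This is the setting of \citet{MW}. For uniform costs and $\tau\ge2$, every player must get more than $\alpha\tau$. So no unequal split lowers the critical size $\alpha n\tau/\Delta$ of \citet{GKP}.

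\subsection{Non-vanishing noise}

\begin{theorem}\label{th:threshold}
For any threshold technology, any costs and any $\beta>0$ such that $\tau-1\ge\ell^*+3\sqrt{\ell^*}$,
\[
1/\nu\lesssim g_{\min}\le g_{\max}\lesssim1/\nu
\qquad\text{and}\qquad
\varepsilon\lesssim e^{\beta c_n}\,\nu .
\]
\end{theorem}

For a fixed game with $\tau\ge2$ and $\beta\to\infty$, the bound on $\varepsilon$ has order $e^{\beta(c_n-E)}$. It tends to zero exactly when $c_n<E$. A condition of this kind is necessary. If $c_\tau\le E<c_n$, Corollary~\ref{cor:matroid} gives an allocation with $r_n=0$ and $\odds(r)\to\infty$, whereas $1/\Lambda(r)\le1/(C\omega_n)\to0$ by \eqref{eq:bi} below.

For large populations the launch shares have a simple form.

\begin{theorem}\label{th:large}
Fix $\beta,\bar c,\eta>0$. Consider threshold technologies with costs at most $\bar c$ and $\tau-1\ge\ell^*+\eta n$, and let $n\to\infty$. Then $\varepsilon=e^{-\Omega(n)}$. Suppose also that $\tau-1\le(1-\eta)n$, and define $\theta$ and $q_i$ by
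\[
q_i:=\frac1{1+e^{\beta(c_i-\theta)}},\qquad\sum_iq_i=\tau-1 .
\]
Then, uniformly in $i$,
\[
\omega_i=(1+o(1))\,\frac{1-q_i}{n-\tau+1}.
\]
\end{theorem}

Under these assumptions and for fixed target odds $\kappa$, the rewards \eqref{eq:optimal} are optimal up to $e^{-\Omega(n)}$ in total. They satisfy
\[
r_i^*=\frac1\beta\ln\frac{nC\kappa}{n-\tau+1}-\frac1\beta\ln\bigl(1+e^{\beta(\theta-c_i)}\bigr)+o(1).
\]
The first term is common to all players and has order $n$. The second is bounded, increases with the cost, and levels off beyond the marginal cost $\theta$. Thus the equal split is optimal to first order, and the correction favors expensive players.

\subsection{Convergence time}
Under the assumption of Theorem~\ref{th:threshold}, the expected time to reach $\cW$ from a losing profile is at least $g_{\min}\gtrsim1/\nu$ for every allocation. If $r_i\ge c_i$ for all $i$, each pivotal revision completes the launch with probability at least $1/2$, so this time is at most $2g_{\max}\lesssim1/\nu$. Once costs are covered, further rewards can therefore shorten the launch by at most a polynomial factor.

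\section{Conclusions and future work}
For two-valued technologies with $\psi_0=0$, the single critical airdrop of the symmetric model becomes a list of individual critical rewards. At finite noise, unequal rewards act through one weighted sum, up to the error $\varepsilon$. We leave open the range $\psi<\psi_0$, explicit bounds on $\varepsilon$ beyond threshold technologies, and technologies with more than two values.

\appendix
\section{Postponed Proofs}\label{app}

\subsection{Basic identities}
Let $Q$ be the generator of logit dynamics, so that $\pi(Qf)=0$ for every function $f$. Let $T_\cW$ and $T_\cL$ be the hitting times of $\cW$ and $\cL$. In equilibrium, launches and failures occur at the same rate
\begin{align}\label{eq:flux}
F:=\sum_i\sum_{S\in\partial_i}\pi(S)\,s_i=\sum_i\sum_{S\in\partial_i}\pi(S+i)(1-s_i).
\end{align}

\begin{lemma}\label{le:basic}
We have $g_{\max}=g(\emptyset)$, and
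\begin{align}
\high p&=\sum_i\sum_{S\in\partial_i}\pi(S)\,s_i\,\EE_{S+i}[T_\cL],\label{eq:phigh}\\
\low p&\ge F\,g_{\min},\label{eq:plow}\\
\mu(\cL)\,\omega_i&=\sum_{S\in\partial_i}\mu(S)\,g(S).\label{eq:omega}
\end{align}
\end{lemma}

\begin{proof}
Run the free dynamics $X$ from $S\in\cL$ and $Y$ from $\emptyset$ with the same clocks and coins, so that $Y_t\subseteq X_t$. If $Y_t\in\partial_i$ and $X_t\in\cL$, then $X_t\in\partial_i$. Hence $\sigma_X\le\sigma_Y$ and $g(S)\le g(\emptyset)$.

The function $f(S)=\EE_S[T_\cL]$ satisfies $Qf=-1$ on $\cW$, and $Qf(S)=\sum_{i:S\in\partial_i}s_if(S+i)$ on $\cL$. So $\pi(Qf)=0$ is \eqref{eq:phigh}. In the same way,
\[
\low p=\sum_i\sum_{S\in\partial_i}\pi(S+i)(1-s_i)\,\EE_S[T_\cW].
\]
Since $T_\cW\ge\sigma$, this gives \eqref{eq:plow}.

Let $G(S',S)$ be the expected time spent at $S$ before $\sigma$, starting from $S'$. The dynamics killed at $\sigma$ is reversible with respect to $\mu$, so $\mu(S')G(S',S)=\mu(S)G(S,S')$. Player $i$ revises at rate one, and therefore
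\[
\mu(\cL)\,\omega_i=\sum_{S'\in\cL}\mu(S')\sum_{S\in\partial_i}G(S',S)=\sum_{S\in\partial_i}\mu(S)\sum_{S'\in\cL}G(S,S').
\]
The last inner sum is $g(S)$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:vanishing}}
\begin{proof}
Implied constants may depend on the game and on $r$, but not on $\beta$. By definition $M\le E+\hat c$. So $\psi\ge\psi_0$ gives
\begin{align}\label{eq:depth}
D+\hat c\le M+\psi\qquad\text{and}\qquad D\le E+\psi .
\end{align}

\paragraph{The losing sets.}
From $S\in\cL$, with probability at least $(2n)^{-n}$, the first $|S|$ revisions remove the members of $S$. None of these revisions is pivotal, so $g_{\min}\ge(2n)^{-n}g(\emptyset)$. Summing \eqref{eq:omega} over $i$ gives $g(\emptyset)\ge\mu(\cL)/\sum_i\mu(\partial_i)$. Hence
\begin{align}\label{eq:gmin}
g_{\min}=\Omega(e^{\beta E}).
\end{align}
Choose $i_0$ and $S_0\in\partial_{i_0}$ with $c(S_0)=E$ and $c_{i_0}=\hat c$. Stationarity implies $\pi(S')\ge\pi(S)Q(S,S')/n$ for $S\ne S'$. Applied along descending paths, this gives $\pi(\emptyset)=\Omega(\low p)$. Applied along an ascending path from $\emptyset$ to $S_0$, it then gives
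\begin{align}\label{eq:S0}
\pi(S_0)=\Omega(e^{-\beta E}\low p).
\end{align}

\paragraph{The winning sets.}
The dynamics on $\cW$, killed at $T_\cL$, is reversible with respect to the weights $e^{-\beta c(S)}$. It corresponds to an electrical network on $\cW$ with one additional ground vertex and two kinds of edges.
\begin{itemize}
\item For $S\in\cW$ and $j\notin S$, the edge $\{S,S+j\}$ has conductance $e^{-\beta c(S+j)}(1-p_j)$. We give it height $c(S+j)$.
\item For $S\in\partial_i$, an edge from $S+i$ to the ground has conductance $e^{-\beta c(S+i)}(1-s_i)$. We give it height $c(S)+\max\{c_i,r_i\}$.
\end{itemize}
An edge of height $h$ has resistance between $e^{\beta h}$ and $2e^{\beta h}$. Let $v_S$ be the voltage when a unit current flows from $S$ to the ground, and let $\cR(S)=v_S(S)$ be the effective resistance. We use the following standard facts \citep[Chapters~2 and~3]{LP}. First,
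\begin{align}\label{eq:green}
\EE_S[T_\cL]=\sum_{S'\in\cW}e^{-\beta c(S')}v_S(S'),\qquad 0\le v_S(S')=v_{S'}(S)\le\cR(S').
\end{align}
Second, $\cR(S)$ is at most the total resistance of any path from $S$ to the ground. It is at least the inverse of the total conductance of any cut separating $S$ from the ground. Third, a unit current flow is acyclic, so no edge carries a current larger than one.

\paragraph{Necessity and part 2.}
Suppose that some path from $B$ to the ground uses only edges of height at most $h$. Then every $S'\in\cW$ has a path to the ground with heights at most $\max\{c(S')+D,h\}$. Since $c(S')\ge M$, \eqref{eq:green} gives $\EE_S[T_\cL]=O(e^{\beta\max\{D,h-M\}})$ for all $S\in\cW$. By \eqref{eq:phigh}, \eqref{eq:plow} and \eqref{eq:gmin},
\begin{align}\label{eq:oddsUB}
\odds(r)\le\frac{\max_S\EE_S[T_\cL]}{g_{\min}}=O\bigl(e^{\beta(\max\{D,\,h-M\}-E)}\bigr).
\end{align}
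Let $r_i\le r_i^c$ for some $i\in I$, and let $S$ attain the minimum in \eqref{eq:critical}. Then $c(S)+r_i\le H$ and $c(S)+c_i\le H$, so we may take $h=H$. By \eqref{eq:depth} we get $\odds(r)=O(e^{\beta\psi})$, that is, $\low p=\Omega(e^{-\beta\psi})$. Under the assumptions of part~2 we may take $h<M+E$, and \eqref{eq:oddsUB} tends to zero.

\paragraph{Sufficiency.}
Let $r_i>r_i^c$ for all $i\in I$. Let $\cK$ be the family of sets joined to $B$ by a winning path of height at most $H$. An edge from $\cK$ to $\cW\setminus\cK$ has height larger than $H$, by the definition of $\cK$. So does an edge from $\cK$ to the ground, by \eqref{eq:critical}. Hence all edges leaving $\cK$ have height at least $H+\delta$, for some $\delta>0$ independent of $\beta$.

Let $S_1:=S_0+i_0$. By \eqref{eq:depth} we have $c(S_1)+D=E+\hat c+D\le H$, so $S_1\in\cK$. It follows that $i_0\in I$ and $r_{i_0}>H-E=M+\psi\ge\hat c$. Thus $s_{i_0}\ge1/2$.

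The cut around $\cK$ gives $v_{S_1}(S_1)=\Omega(e^{\beta(H+\delta)})$. Along a path in $\cK$ from $S_1$ to $B$, the voltage drops by $O(e^{\beta H})$. So $v_{S_1}(B)=\Omega(e^{\beta(H+\delta)})$, and \eqref{eq:green} gives $\EE_{S_1}[T_\cL]=\Omega(e^{\beta(E+\psi+\delta)})$. Keeping only the term $(i_0,S_0)$ in \eqref{eq:phigh} and using \eqref{eq:S0}, we obtain $\high p=\Omega(e^{\beta(\psi+\delta)}\low p)$. Therefore $\low p=o(e^{-\beta\psi})$.
\end{proof}

\subsection{Proofs of Proposition~\ref{pr:classes} and Corollary~\ref{cor:matroid}}
We use the symmetric exchange property of matroids \citep{Brualdi}: for bases $A,B$ and $i\in A\setminus B$, there is $j\in B\setminus A$ such that $A-i+j$ and $B-j+i$ are both bases.

\begin{proof}[Proof of Proposition~\ref{pr:classes}]
In each case we show $D+\hat c\le M$.

(1) Let $\alpha$ be the common cost. Every winning set $S$ meets $B$, so adding $B\setminus S$ costs at most $M-\alpha$. Thus $D\le M-\alpha$, while $\hat c=\alpha$.

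(2) It suffices to show $D\le2\max_ic_i$. Let $S\in\cW$. If $B\subseteq S$, we simply remove $S\setminus B$. Otherwise we move from $S$ to $B$ through fractional profiles indexed by $t\in[0,1]$. Add the players of $B\setminus S$ continuously, one after another, in decreasing order of $w_i/c_i$. At the same time remove those of $S\setminus B$ in increasing order of $w_i/c_i$. Choose the speeds so that, at time $t$, a fraction $t$ of the cost of each group has been processed.

By the choice of the orders, at least a fraction $t$ of the stake of $B\setminus S$ has been added, and at most a fraction $t$ of the stake of $S\setminus B$ has been removed. So the stake is at least $(1-t)\sum_Sw_i+t\sum_Bw_i\ge\tau$. The cost is $(1-t)c(S)+tM\le c(S)$, and at most two entries are fractional. Rounding these up gives a winning path of height at most $c(S)+2\max_ic_i$.

(3) The family $\bigcup_i\partial_i$ consists of the sets whose rank is one less than that of the matroid. By the greedy algorithm, removing the most expensive element of $B$ gives a cheapest such set. So $E=M-\max_{j\in B}c_j$. Together with $M\le E+\hat c$, this gives $\hat c=\max_{j\in B}c_j$.

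From $S\in\cW$, first descend to a base $A$. If $A\ne B$, take $i,j$ as in the exchange property. Since $B$ is cheapest, $c_j\le c_i$. The path $A,\ A+j,\ A+j-i$ has height at most $c(A)+\hat c$. It ends at a base that is closer to $B$ and no more expensive than $A$. Repeating this step gives $D\le\hat c$, and so $D+\hat c\le M$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:matroid}]
We apply Theorem~\ref{th:vanishing} with $\psi=0$ and $H=M+E$. The previous proof and the assumption give $D\le\hat c\le E$.

We claim that $\min_{S\in\partial_i}c(S)=M-m_i$. This value is attained by $B-j_i$, where $j_i$ is the player defining $m_i$. Conversely, every $S\in\partial_i$ contains $A-i$ for some base $A\ni i$. If $i\in B$, then $m_i=c_i$ and $c(A-i)\ge M-m_i$. If $i\notin B$, the exchange property gives $j$ with $c(A-i)\ge M-c_j$ and $c_j\le m_i$. This proves the claim.

If $c_i\le E$, the path from $B$ through $B+i$ to $B-j_i+i$ has height at most $M+c_i\le H$. So $i\in I$ and $r_i^c=E+m_i$. If $c_i>E$, then $i\notin B$. Any winning path from $B$ to a set containing $i$ must then add $i$ to a winning set, and has height at least $M+c_i>H$. So $i\notin I$.

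For the last claim, we have $D\le\hat c<E$, and the path above has height less than $H$. Hence part~2 of the theorem applies.
\end{proof}

\subsection{Proofs of Theorem~\ref{th:finite} and Corollary~\ref{cor:optimal}}
\begin{proof}[Proof of Theorem~\ref{th:finite}]
Put $\xi_i:=e^{\beta(c_i-r_i)}$, $\xi:=\sum_i\xi_i$ and $R:=g_{\max}/g_{\min}$. Then $1-s_i=\xi_is_i=\xi_i/(1+\xi_i)$. By \eqref{eq:plow},
\begin{align}\label{eq:Fg}
F\,g_{\max}\le R\,\low p .
\end{align}
By \eqref{eq:omega} and $\mu(S+i)=e^{-\beta c_i}\mu(S)$ for $i\notin S$,
\begin{align}\label{eq:bdef}
b_i:=C\omega_ie^{-\beta c_i}=\sum_{S\in\partial_i}\mu_\cW(S+i)\,g(S).
\end{align}
Define $\varphi(S):=\sum_{i\text{ pivotal at }S}\xi_i\,g(S-i)$ on $\cW$, and $\varphi:=0$ on $\cL$. Then $0\le\varphi\le\xi g_{\max}$ and $\mu_\cW(\varphi)=\sum_ib_i\xi_i=\Lambda$. We compare $\pi(\varphi)$ first with $\low p$ and then with $\Lambda\high p$.

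\paragraph{First comparison.}
Extend $g$ by zero on $\cW$. For $S\in\cW$ we have $Qg(S)=\sum_{i\text{ pivotal at }S}(1-s_i)g(S-i)$, which lies between $\varphi(S)/(1+\xi)$ and $\varphi(S)$. On $\cL$ we would have $Qg=-1$ if all $s_i$ were equal to one. Hence
\[
Qg(S)=-1+\sum_{i:S\in\partial_i}\xi_is_i\,g(S)\qquad(S\in\cL).
\]
Now $\pi(Qg)=0$ and \eqref{eq:flux} give
\[
\frac{\pi(\varphi)}{1+\xi}\le\low p\le\pi(\varphi)+\xi g_{\max}F .
\]
By \eqref{eq:Fg} and $R\ge1$,
\begin{align}\label{eq:first}
|\pi(\varphi)-\low p|\le R\,\xi\,\low p .
\end{align}

\paragraph{Second comparison.}
For $S\in\cW$ let $f(S):=\int_0^\infty(P_t\varphi(S)-\Lambda)\,dt$. The generator of the censored dynamics maps $f$ to $\Lambda-\varphi$. By the definition of $t_*$,
\[
\max_\cW f-\min_\cW f\le t_*\,\xi\,g_{\max}.
\]
Extend $f$ by zero on $\cL$. Moves inside $\cW$ are not pivotal, so they have the same rates in the logit and censored dynamics. Therefore
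\[
0=\pi(Qf)=\Lambda\high p-\pi(\varphi)+\sum_i\sum_{S\in\partial_i}\bigl[\pi(S)s_i-\pi(S+i)(1-s_i)\bigr]f(S+i).
\]
By \eqref{eq:flux}, the last term is the difference of the integrals of $f$ against two measures on $\cW$ of the same mass $F$. Hence
\begin{align}\label{eq:second}
|\Lambda\high p-\pi(\varphi)|\le F\,t_*\,\xi\,g_{\max}\le R\,t_*\,\xi\,\low p .
\end{align}

\paragraph{Conclusion.}
Adding \eqref{eq:first} and \eqref{eq:second} and dividing by $\low p$ proves \eqref{eq:relative}. Since $\Lambda\ge\xi\min_ib_i$ and $\varepsilon=K/\min_ib_i$, dividing \eqref{eq:relative} by $\Lambda$ gives the first bound in \eqref{eq:additive}. The second follows because $x\mapsto x/(1+x)$ is $1$-Lipschitz on $[0,\infty)$. If all rewards equal $r_1$, the weights $\mu(S)\exp(\beta r_1\one\{S\in\cW\})$ satisfy detailed balance. In that case $\odds(r)=e^{\beta r_1}/C=1/\Lambda$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:optimal}]
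We have $C\omega_i\varepsilon\ge Ke^{\beta c_i}>1$, so $r_i^*>0$. Also $\Lambda(r^*)=1/(\kappa+\varepsilon)$, so $\odds(r^*)\ge\kappa$ by \eqref{eq:additive}. If $\odds(r)\ge\kappa$, then \eqref{eq:additive} and the inequality of arithmetic and geometric means give
\[
\frac{\kappa+\varepsilon}{\kappa-\varepsilon}\ge(\kappa+\varepsilon)\Lambda(r)=\frac1n\sum_ie^{\beta(r_i^*-r_i)}\ge\exp\Bigl(\frac\beta n\sum_i(r_i^*-r_i)\Bigr).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{th:threshold}}
\begin{proof}
The assumption implies $n\ge\tau\ge2$. Let $Q^0$ be the generator of the free dynamics. At a profile $S$ of \emph{level} $z=|S|$, the level goes up at rate $a^+=\sum_{i\notin S}p_i$ and down at rate $a^-=\sum_{i\in S}(1-p_i)$. Thus
\begin{align}\label{eq:drift}
a^+-a^-=\ell^*-z,\qquad a^++a^-\le\ell^*+z .
\end{align}
Conditioned on every player having revised by time $t$, the free dynamics is stationary from time $t$ on.

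\paragraph{Upper bound on $g$.}
With probability at least $1/2$, every player revises by time $\ln(2n)$. So, from any start, the level at that time is at least $\tau-1$ with probability at least $\nu/2$. If the level is at least $\tau$, then $\sigma$ has already occurred. If it is $\tau-1$, then with probability at least $1/(2n)$ the next revision comes within one time unit and is pivotal. Repeating the attempt gives $g_{\max}\le4n(1+\ln(2n))/\nu$.

\paragraph{Lower bound on $g$.}
Since $g\ge1/n$, we may assume $\nu\le1/(16n^3)$. From level $\tau-1$, the first revision is a departure with probability at least $1/(2n)$. So it suffices to start from a level $z_0\le\tau-2$ and show $\EE[T]\gtrsim1/\nu$, where $T\le\sigma$ is the hitting time of level $\tau-1$.

Let $d:=\tau-1-\ell^*$. We have $d^2\ge4\ell^*+1/3$. Indeed, this follows from $d^2\ge9\ell^*$ if $\ell^*\ge1/15$, and from $d\ge14/15$ otherwise. Let $y:=\max\{z-\ell^*,0\}$. Changing $z$ by $\pm1$ changes $y^2$ by at most $\pm2y+1$. By \eqref{eq:drift} and $y\le\frac32y^2+\frac16$,
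\[
Q^0(y^2)\le-2y^2+2\ell^*+y\le-\tfrac12y^2+2\ell^*+\tfrac16\le\tfrac12(d^2-y^2).
\]
Hence $e^{t/2}(d^2-y_t^2)$, stopped at $T$, is a submartingale. It vanishes at $T$ and is at most $e^{t/2}d^2$ before $T$. Its initial value is at least $d^2-\max\{d-1,0\}^2\ge d^2/n$. Therefore
\[
\Pr[T>t]\ge e^{-t/2}/n .
\]
Take $t_0:=2\ln(2n^2)$, and let $\mathcal A$ be the event that every player revises by time $t_0$. Then
\[
\Pr[\mathcal A,\ T>t_0]\ge\frac1{2n^3}-ne^{-t_0}=\frac1{4n^3}.
\]
Given $\mathcal A$, stationarity shows that the level is at least $\tau-1$ at some time in $[t_0,t_0+t]$ with probability at most $\nu(1+nt)$. For $t=1/(16n^4\nu)$ this is at most $1/(8n^3)$. So $\Pr[T>t]\ge1/(8n^3)$, and $\EE[T]\gtrsim1/\nu$.

\paragraph{Upper bound on $t_*$.}
Run two copies $X,Y$ of the censored dynamics with the same clocks and coins. On heads, which has probability $p_i$, the revising player $i$ contributes. On tails she abstains, unless this would make the set losing. Let $\delta:=\max\{|X\setminus Y|,|Y\setminus X|\}$.

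A new disagreement arises only if a common member leaves one copy, say $Y$, and is blocked in the other. Then $|Y|>|X|=\tau$ before the move, so $|X\setminus Y|<|Y\setminus X|$. Only the smaller of these two numbers grows, and by one. Hence $\delta$ never increases. If $X\ne Y$, there are three cases.
\begin{enumerate}
\item The sizes differ, say $|Y|>|X|$. Tails for a player of $Y\setminus X$ decreases $\delta$.
\item $|X|=|Y|>\tau$. Tails for a player of $X\setminus Y$ leads to case 1.
\item $|X|=|Y|=\tau$. Some player $i\le\tau$ is missing from $X$ or from $Y$. Heads for $i$ leads to case 1 or 2.
\end{enumerate}
So $\delta$ decreases within three revisions with probability at least $p_\tau/(4n^3)$. The copies therefore meet after at most $12n^4/p_\tau$ revisions in expectation. By the coupling inequality, $t_*$ is at most the largest expected meeting time. Together with the bounds on $g$, this gives $K\lesssim e^{\beta c_\tau}$.

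\paragraph{Lower bound on $b_i$.}
Let $f(S):=\max\{|S|-\tau,0\}$. By \eqref{eq:drift}, $Q^0f\le-1$ above level $\tau$. Also $Q^0f\le n$ at level $\tau$, and $Q^0f=0$ below it. So $\mu(Q^0f)=0$ gives $\mu(\cW)\le(n+1)\,\mu(|S|=\tau)$.

Every set of size $\tau$ that misses $i$ contains a player $j\ge\tau$. Replacing $j$ by $i$ multiplies its mass by at least $e^{-\beta(c_n-c_\tau)}$, and each resulting set arises at most $n$ times. Hence $\mu_\cW(|S|=\tau,\ i\in S)\gtrsim e^{-\beta(c_n-c_\tau)}$. By \eqref{eq:bdef},
\begin{align}\label{eq:bi}
b_i=C\omega_ie^{-\beta c_i}\gtrsim e^{-\beta(c_n-c_\tau)}/\nu .
\end{align}
We conclude that $\varepsilon=K/\min_ib_i\lesssim e^{\beta c_n}\nu$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:large}}
\begin{proof}
Hoeffding's inequality gives $\nu\le e^{-2\eta^2n}$. For large $n$ Theorem~\ref{th:threshold} applies. So $\varepsilon=e^{-\Omega(n)}$, $g(\emptyset)=e^{\Omega(n)}$ and $g_{\max}/g_{\min}\le n^{O(1)}$. To find $\omega$, we first show that exchanging two players hardly changes $g$. All estimates below are uniform in the sets and players involved.

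\paragraph{Reduction to a short time interval.}
Let $t_1:=n^{-1/4}$. For $|S|=\tau-1$ put $a(S):=\Pr_S[\sigma>t_1]$, and let $X$ be the free dynamics from $S$. At any time $t\ge t_1$, the entries of $X_t$ are independent and
\[
\EE|X_t|=\ell^*+(\tau-1-\ell^*)e^{-t}\le\tau-1-\eta n^{3/4}/2 .
\]
Hence $\Pr[|X_t|=\tau-1]\le e^{-\eta^2\sqrt n/2}$. The expected number of revisions made at level $\tau-1$ during $[t_1,n]$ is therefore $o(1)$, and $\Pr_S[\sigma>n]=a(S)-o(1)$.

Couple $X$ with the free dynamics $Y$ from $\emptyset$ as in Lemma~\ref{le:basic}. Then $\sigma_X\le\sigma_Y$, and $X_n=Y_n$ with probability at least $1-ne^{-n}$. The variable $g(Y_n)\one\{\sigma_Y>n\}$ is at most $g(\emptyset)$ and has mean at least $g(\emptyset)-n$. Divided by $g(\emptyset)$, it therefore tends to one in $L^1$. Since $g(S)=\EE[\min\{\sigma_X,n\}]+\EE[g(X_n)\one\{\sigma_X>n\}]$, we obtain
\begin{align}\label{eq:ga}
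g(S)/g(\emptyset)=a(S)+o(1).
\end{align}

\paragraph{Exchanging two players.}
From $S$, the first revision is a departure with probability at least $(\tau-1)/(2n)\ge\eta/2$. While the level is at least $\ell^*+\eta n/2$, \eqref{eq:drift} shows that each jump is downward with probability at least $1/2+\eta/4$. By comparison with a biased random walk, the level then falls below $\ell^*+\eta n/2$ before returning to $\tau-1$ with probability at least $\eta/2$. The whole descent needs at least $\eta n/2$ revisions, which take longer than $t_1$ with probability $1-o(1)$. So $a(S)\ge\eta^2/4-o(1)$.

Let $i\in S$ and $j\notin S$. The coupled free dynamics from $S$ and from $S-i+j$ have the same level, and agree outside $\{i,j\}$, until $i$ or $j$ revises. Thus $|a(S)-a(S-i+j)|\le2t_1$. With \eqref{eq:ga}, this gives
\begin{align}\label{eq:swap}
g(S)=(1+o(1))\,g(S-i+j).
\end{align}

\paragraph{The launch shares.}
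Let $\tilde\mu$ be the probability measure on level $\tau-1$ proportional to $\mu(S)g(S)$. By \eqref{eq:omega} and $\sum_i\omega_i=1$,
\[
\omega_i=\frac{\tilde\mu(i\notin S)}{n-\tau+1}.
\]
Let $\lambda_j:=e^{\beta(\theta-c_j)}=q_j/(1-q_j)$. The bounds on $\tau$ imply $0\le\theta\le\bar c+\beta^{-1}\ln(1/\eta)$, so the $\lambda_j$ lie between two positive constants. For $i\in S$ and $j\notin S$, \eqref{eq:swap} gives $\lambda_j\tilde\mu(S)=(1+o(1))\lambda_i\tilde\mu(S-i+j)$. Fix $i$ and sum over $S$ and $j$. With $Z(S):=\sum_{j\notin S}\lambda_j$, we get
\begin{align}\label{eq:balance}
\EE_{\tilde\mu}\bigl[\one\{i\in S\}\,Z(S)\bigr]=(1+o(1))\,\lambda_i\,(\tau-1)\,\tilde\mu(i\notin S).
\end{align}

Let $\mu_q$ be the product measure with marginals $q_j$. Under $\mu_q$, the variable $Z$ has mean $\sum_jq_j=\tau-1$. By Hoeffding's inequality, it deviates from this mean by more than $n^{3/4}$ with probability $e^{-\Omega(\sqrt n)}$. On level $\tau-1$, the measures $\mu_q$ and $\mu$ are proportional. Moreover, if a sum of independent Bernoulli variables has an integer mean, that mean is a most likely value \citep{Darroch}. So $\mu_q(|S|=\tau-1)\ge1/(n+1)$, and hence $\tilde\mu\le n^{O(1)}\mu_q$.

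It follows that $|Z-(\tau-1)|\le n^{3/4}$ with $\tilde\mu$-probability $1-o(1)$. Since $Z=O(n)$ always, the left side of \eqref{eq:balance} is $(\tau-1)\tilde\mu(i\in S)+o(n)$. Dividing by $\tau-1\ge\eta n$ gives $\tilde\mu(i\in S)=\lambda_i\tilde\mu(i\notin S)+o(1)$. Therefore
\[
\tilde\mu(i\notin S)=\frac1{1+\lambda_i}+o(1)=(1+o(1))(1-q_i).\qedhere
\]
\end{proof}

\end{document}
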